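# On a Gardner formula for fixed-degree certificates in the perceptron

Claude

*Autonomous unpublished manuscript*

Let $J$ be an $M\times N$ matrix of independent standard Gaussians, with $M/N\to\alpha\in(0,\infty)$. Put $A:=J/\sqrt N$ and, for a potential $u:\mathbb R\to\mathbb R$,
$$H(\sigma):=\sum_{k=1}^M u(S_k),\qquad S_k:=(A\sigma)_k,\qquad \sigma\in\{-1,1\}^N .$$
Given $J$, which upper bounds on $\max H$ can be *proved* in polynomial time? For polynomial $u$ bounded above, and sum-of-squares proofs of bounded degree, we show that the answer is a replica symmetric formula, at every $\alpha$. Under a hardness hypothesis, the same formula applies to all polynomial-time algorithms.

Call a random vector $(Z,m,\mu,s)$ **admissible** if $Z$ is standard Gaussian, $|m|\le1$, $s\ge0$, and, with $q:=Em^2$,
$$\sqrt\alpha\,\|\mu-\sqrt q\,Z\|_2\le E[mZ],\tag{1}$$
$$\sqrt\alpha\,\|s-\sqrt{1-q}\|_2\le E\sqrt{1-m^2}.\tag{2}$$
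Here $m$ stands for the mean of a spin, and $\mu,s$ for the mean and standard deviation of a field $S_k$. Call a law **standard** if it is finitely supported, with mean $0$ and variance $1$. Define
$$\bar u(\mu,s):=\sup_{\xi\ \rm standard}Eu(\mu+s\xi),\qquad V(\alpha,u):=\alpha\sup_{\rm admissible}E\,\bar u(\mu,s).$$
Let $\mathrm{SOS}_D$ be the least $c$ for which $c-H$ is, on the cube, a sum of squares of polynomials of degree at most $D$. It is the value of a semidefinite program of size $N^{O(D)}$, and it decreases in $D$. "W.h.p." means with probability tending to $1$.

**Theorem 1.** *Let $u$ be a polynomial bounded above, and let $\alpha,\varepsilon>0$. For every fixed $D$, w.h.p. $\mathrm{SOS}_D\ge N(V(\alpha,u)-\varepsilon)$. For every large enough fixed $D$, w.h.p. $\mathrm{SOS}_D\le N(V(\alpha,u)+\varepsilon)$.*

A **certifier** is an algorithm whose output is at least $\max H$ for every $J$. Algorithms may be randomized and work over the reals, with Gaussian sampling and spectral decomposition allowed. Lower bounds for all certifiers need an unproved assumption. Ours is the hardness of noisy, labelled non-Gaussian component analysis with linearly many samples.

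**Hypothesis (H).** Fix $C$, $\tau\in(0,1)$, and finitely many laws of the form $y=\sqrt{1-\tau}\,\xi+\sqrt\tau Z$, with $\xi$ standard and independent of $Z$. For each law one receives $Cd$ independent samples in $\mathbb R^d$, labelled by that law. Either all samples are standard Gaussian vectors $g$, or all have the form $yv+(I-vv^{\mathsf T})g$, with a common hidden $v$ uniform on $\{\pm d^{-1/2}\}^d$. Then no polynomial-time test has both error probabilities at most $1/3$ for all large $d$.

For closely related problems, lower bounds in restricted models point to at least $d^{3/2}$ samples being needed [9, 10].

Call $u$ **regular** if it is bounded above and either is a polynomial or satisfies $|u(x)-u(y)|\le C(1+|x|+|y|)|x-y|$.

**Theorem 2.** *Let $u$ be regular and $\alpha,\varepsilon>0$.*

*(a) Some polynomial-time certifier has output at most $N(V(\alpha,u)+\varepsilon)$ w.h.p.*

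*(b) Under (H), none has output at most $N(V(\alpha,u)-\varepsilon)$ with probability at least $3/4$ for all large $N$.*

For hard constraints, let $K$ be a finite union of closed intervals, possibly unbounded. To **refute** $K$ is to declare that no $\sigma$ has all $S_k\in K$, by an algorithm that never does so wrongly. Put $u_K:=-\operatorname{dist}(\cdot,K)^2$ and $\alpha(K):=\sup\{\alpha:V(\alpha,u_K)=0\}$.

**Theorem 3.** *(a) If $\alpha>\alpha(K)$, then $K$ can w.h.p. be refuted in polynomial time.*

*(b) If $\alpha<\alpha(K)$, $\varepsilon>0$ and (H) holds, no polynomial-time algorithm refutes the $\varepsilon$-neighbourhood $K^\varepsilon$ with probability at least $3/4$ for all large $N$.*

**Remark:** Condition (1) relaxes Gardner's fixed point equation, and (2) relaxes the de Almeida–Thouless (AT) condition. As in [7], let $\psi_q(x)=\partial_x\log Ee^{u(x+\sqrt{1-q}Z)}$, and let $q=E\operatorname{th}^2(\sqrt{\alpha r}Z)$, $r=E\psi_q^2(\sqrt qZ)$. The replica symmetric solution has
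$$m=\operatorname{th}(\sqrt{\alpha r}Z),\quad \mu=\sqrt qZ+(1-q)\psi_q(\sqrt qZ),\quad s^2=1-q+(1-q)^2\psi_q'(\sqrt qZ).$$
Both sides of (1) equal $(1-q)\sqrt{\alpha r}$. With $w=\sqrt{1-m^2}$, the AT condition reads $\alpha\,Ew^4\,E\psi_q'^2\le1$. It implies (2), because $|s-\sqrt{1-q}|\le(1-q)^{3/2}|\psi_q'|$ and $(Ew^2)^3\le(Ew)^2Ew^4$.

**Remark:** For binary least squares, $u(x)=-(x-b)^2$, both conditions enter:
$$V=-\inf_m\Big[\big(\sqrt{\alpha(q+b^2)}-E[mZ]\big)_+^2+\big(\sqrt{\alpha(1-q)}-E\sqrt{1-m^2}\big)_+^2\Big].$$
The familiar certificates are degenerate cases. For $K=[-\kappa,\kappa]$ with $\kappa<1$, adding the squares of (1) and (2) shows that $m=0$ is optimal, which gives the spectral threshold $(1-\kappa)^{-2}$. For $K=[\kappa,\infty)$ one has $\bar u_K=-(\kappa-\mu)_+^2$, so only (1) matters, and $\alpha(K)\to2$ as $\kappa\downarrow0$.

**Earlier work.** The Gardner formula goes back to [12], and Talagrand proved it for small $\alpha$. Bolthausen and Nakajima [7] proposed to derive it by conditioning on an iteration for the TAP equations; this was carried out in [8]. The half-space capacity is now known [11, 16, 22], and so is the free energy for bounded $u$ [21]. These results concern the true solutions and provide no certificates.

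For the Sherrington–Kirkpatrick model without field, Bandeira, Kunisky and Wein [2] gave evidence, by quiet planting, that the spectral certificate is optimal. Ghosh, Jeronimo, Jones, Potechin and Rajendran [13] proved this for sums of squares, using a reduction from [20]. Diakonikolas, Karmalkar, Pang and Potechin [10] proved sum-of-squares lower bounds for non-Gaussian component analysis. The idea of planting along a Gaussian subspace comes from these papers. In our problem the optimal certificate is in general neither spectral nor linear, and the subspace has to be adapted to the TAP iterates.

**Conventions.** We subtract a constant so that $u\le0$, and write $V=V(\alpha,u)$. Let $2p$ be the degree of $u$ if $u$ is a nonconstant polynomial, and $p=1$ otherwise. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_N$ for the Euclidean or Frobenius norm divided by $\sqrt N$.

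Clearly $-C(1+|\mu|+s)^{2p}\le\bar u\le0$. By mixing laws, $\bar u$ is concave as a function of $(\mu,\mu^2+s^2)$. It is also continuous. For $p=1$ this follows from Cauchy–Schwarz. For $p\ge2$, it is a supremum of continuous functions. It is upper semicontinuous because near-optimal laws have locally bounded $2p$-th moments, so that weak limits preserve mean and variance.

## Gordon's comparison and the upper bound

We use Gordon's inequality [14], which Stojnic [23] applied to perceptrons, in the following form. For compact $\mathcal K\subset\mathbb R^N\times\mathbb R^M$ and independent standard Gaussian vectors $g,h$,
$$\mathbb P\big(\exists(x,y)\in\mathcal K:Ax=y\big)\le2\,\mathbb P\big(\exists(x,y)\in\mathcal K:\ \big\|y-\|x\|_N\,g\big\|_N\le h\cdot x/N\big).\tag{3}$$

**Lemma 1.** *For $\varepsilon>0$ there is $\delta>0$ such that w.h.p. the following holds for all $m\in[-1,1]^N$ and all $\Sigma\succeq0$ with $\Sigma_{ii}=1-m_i^2$ and $\|\Sigma\|\le\delta N$. Put $\mu=Am$ and $s_k^2=(A\Sigma A^{\mathsf T})_{kk}$. Then the empirical laws of $(m_i)$ and $(\mu_k,s_k)$ can be coupled with $Z$ so that (1) and (2) hold up to an additive $\varepsilon$.*

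*Proof.* We may assume $\|A\|\le C$. For (1), let $\mathcal K$ consist of the pairs $(m,\mu)$ with $\|\mu\|_N\le C$ that violate (1) by at least $\varepsilon$ under every coupling. The empirical laws of $g$ and $h$ converge to the Gaussian law in Wasserstein-2 distance, so the right side of (3) tends to $0$.

For (2), fix partitions $(I_j)$ of the columns and $(K_l)$ of the rows into at most $R$ classes each. Put $a_j^2=|I_j|/N$ and $b_l^2=|K_l|/N$. For a matrix $X$ with $N$ rows, let
$$F(X):=\Big(\sum_l\big(\|(AX)_{K_l}\|_N-b_l\|X\|_N\big)^2\Big)^{1/2}-\sum_ja_j\|X_{I_j}\|_N .$$
In probability, $\|g_{K_l}\|_N-b_l$ and $\|h_{I_j}\|_N-a_j$ are $O(N^{-1/2})$, uniformly in the partitions. By (3), for large $N$ and with probability at least $1/2$, every *vector* satisfies $F(x)\le\varepsilon\|x\|_N$. Minkowski's inequality over the columns extends this to every matrix.

The supremum of $F$ over $\{\|X\|_N\le1,\ \|X\|^2\le\delta N\}$ is $\sqrt{\delta/N}$-Lipschitz in $J$. It therefore exceeds $2\varepsilon$ with probability at most $e^{-\varepsilon^2N/2\delta}$. For small $\delta$ this allows a union bound over all $R^{N+M}$ pairs of partitions.

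Now take $X=\Sigma^{1/2}$. Group the values $\sqrt{1-m_i^2}$ and $s_k$ in intervals of length $\varepsilon$, with a single class for $s_k>1/\varepsilon$. The second term of $F$ is at most $N^{-1}\sum_i\sqrt{1-m_i^2}+\varepsilon$. The square of the first term is
$$N^{-1}\sum_k(s_k-\sqrt{1-q})^2-2\sqrt{1-q}\sum_lb_l^2\Delta_l,$$
where $\Delta_l$ is the quadratic mean of $s$ on $K_l$ minus its mean. Since $\|s\|_N\le\|A\|$, the last class has $b_l\le C\varepsilon$, and so $\sum b_l^2\Delta_l\le C\varepsilon$. This gives (2) up to $C\sqrt\varepsilon$. ∎

*Proof of the upper bounds in Theorems 1–3.* A continuous concave function on a closed convex set is the infimum of countably many affine functions. Hence there are polynomials $\varphi_1=0,\varphi_2,\dots$ of degree at most two, with $\varphi_i\ge u$, such that
$$\bar u_j(\mu,s):=\min_{i\le j}\big[\varphi_i(\mu)+\tfrac12\varphi_i''s^2\big]\downarrow\bar u(\mu,s).$$
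Define $V_j\le0$ like $V$, with $\bar u_j$ in place of $\bar u$ and with an error $1/j$ allowed in (1) and (2). Near-maximizers are tight, and their weak limits are admissible by Fatou's lemma. As each $\bar u_j$ is continuous and nonpositive, $V_j\downarrow V$.

Fix $j$ and $t$, and put $D=t+p$. A *pseudo-expectation* is a linear functional $\tilde E$ on polynomials of degree at most $2D$ on the cube, with $\tilde E1=1$ and $\tilde Ef^2\ge0$ for $\deg f\le D$. Consider
$$\mathsf C:=\max_{\tilde E}\ \min_{|I|\le t}\ \sum_{\chi\in\{\pm1\}^I}\ \sum_k\ \min_{i\le j}\tilde E\big[1_{\sigma_I=\chi}\,\varphi_i(S_k)\big].$$
This is a semidefinite program of polynomial size. Point masses show that $\mathsf C\ge\max H$. For polynomial $u$, each $\varphi_i-u$ is a univariate sum of squares, so by duality $\mathrm{SOS}_D=\max\tilde EH\le\mathsf C$.

We bound $\mathsf C$ by correlation rounding [4]. Let $\pi_\chi=\tilde E1_{\sigma_I=\chi}$, and let $\Sigma^\chi$ be the covariance matrix of $\tilde E$ conditioned on $\sigma_I=\chi$. Conditioning further on $\sigma_l$ lowers the expected variance of $\sigma_i$ by at least $(\Sigma^\chi_{il})^2$. The mean variance lies in $[0,1]$, so some $I$ with $|I|<t$ has
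$$\sum_\chi\pi_\chi\sum_{i,l}(\Sigma^\chi_{il})^2\le N^2/t.$$
Take $\delta$ from Lemma 1 with $\varepsilon=1/j$. The $\chi$ with $\|\Sigma^\chi\|>\delta N$ have total weight at most $1/(t\delta^2)$, and contribute at most $0$. Each other $\chi$ contributes at most $\pi_\chi MV_j/\alpha$. So w.h.p.
$$\mathsf C/N\le\big(1-1/(t\delta^2)\big)V_j+o(1).$$
Taking $j$ and then $t$ large proves Theorem 2(a) and the second claim of Theorem 1. Theorem 3(a) is the case $u=u_K$. ∎

## TAP iteration without the AT condition

The lower bounds start from the iteration of [6, 7]. It need not converge here, and we use its time average. The fluctuations around this average turn out to fit into condition (2).

**Proposition 2.** *Let $\varepsilon>0$. Using a bounded number of adaptive multiplications of vectors by $A$ and $A^{\mathsf T}$, one can compute $m\in\mathbb R^N$, numbers $s_k\ge0$ and standard laws $\nu_k$, where $m$ lies in the span of the vectors multiplied by $A$. With $\mu=Am$, $w_i=\sqrt{1-m_i^2}$ and $\gamma_k=s_k-\|w\|_N$, the following holds w.h.p., for constants $c,C>0$.*

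*(i) $|m_i|\le1-c$. The $s_k$ and $\nu_k$ come from fixed finite lists, and each value of $s$ occurs at least $cN$ times.*

*(ii) $c\le\|\gamma\|_N\le N^{-1}\sum_iw_i$.*

*(iii) $\sum_k\mu_k^{4p}\le CN$, and $\sum_k\int u(\mu_k+s_k\xi)\,\nu_k(d\xi)\ge N(V-\varepsilon)$.*

*Proof.* Take a nearly optimal admissible vector. Then $\mu,s\in L^{2p}$: for $p=1$ by (1) and (2), and otherwise because $\bar u\le C-c(|\mu|+s)^{2p}$. Approximate its law in Wasserstein-$2p$ distance by one in which $m,\mu,s$ are smooth, bounded, Lipschitz functions of $Z$. We can arrange that $m=f(Z)$ with $\sup|f|<1$ and $b:=E[Zf(Z)]>0$.

Next multiply $\mu-\sqrt qZ$ and $s-\sqrt{1-q}$ by factors in $(0,1]$, just enough to restore (2) and to make (1) strict. As the approximation improves, these corrections tend to $0$ in $L^2$, and so in $L^{2p}$ by uniform integrability. We may thus assume
$$m=f(Z),\qquad\mu=\sqrt qZ+b\,\psi(Z),\qquad s=s(Z),$$
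with $\psi$ smooth, Lipschitz and nonconstant, and with $\alpha r<1$ for $r:=E\psi(Z)^2$.

Let $\omega^{[t]}$ be independent standard Gaussian vectors. Start from $g^{[1]}=\omega^{[1]}$, $n^{[0]}=0$, and iterate
$$m^{[t]}=f(g^{[t]}),\qquad\sqrt q\,z^{[t]}=Am^{[t]}-b\,n^{[t-1]},\qquad n^{[t]}=\psi(z^{[t]}),$$
$$g^{[t+1]}=A^{\mathsf T}n^{[t]}-\alpha q^{-1/2}E\psi'(Z)\,m^{[t]}+\sqrt{1-\alpha r}\,\omega^{[t+1]}.$$
Fix $T$. By state evolution [5, 6], the empirical laws of $(g_i^{[t]})_{t\le T}$ and $(z_k^{[t]})_{t\le T}$ converge in probability, with all moments, to centered Gaussian vectors $(g_t)$ and $(Z_t)$. These have unit variances, and
$$qEZ_tZ_{t'}=Ef(g_t)f(g_{t'}),\qquad Eg_{t+1}g_{t'+1}=\alpha E\psi(Z_t)\psi(Z_{t'})\quad(t\ne t'),$$
while $Eg_1g_{t'}=0$ for $t'>1$. For $t<t'$ the correlations therefore depend only on $t$. They increase with $t$, because both right sides are power series in the preceding correlation with nonnegative coefficients. Let $\rho\le\alpha r$ be the limit of $Eg_tg_{t+1}$.

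Write $\langle\cdot\rangle$ and $\operatorname{var}$ for the mean and variance over $t\le T$. Both covariance matrices are within Frobenius distance $o(T)$ of constant matrices. Hence, as $T\to\infty$, $\operatorname{var}Z_t$ and $\operatorname{var}g_t$ converge in $L^2$ to constants, the latter to $1-\rho$.

Let $m_t=f(g_t)$, $\mu_t=\mu(Z_t)$, $s_t=s(Z_t)$, and put
$$\bar m=\langle m_t\rangle,\qquad\bar q=E\bar m^2,\qquad\bar\mu=\langle\mu_t\rangle,\qquad\bar s^2=\langle s_t^2\rangle+\operatorname{var}\mu_t .$$
By concavity, $E\bar u(\bar\mu,\bar s)\ge E\bar u(\mu,s)$.

We claim that $(\bar m,\bar s)$ satisfies (2) up to $o(1)$. Let $\zeta^2=1-q+q\operatorname{var}Z_t$. Its mean is $1-\bar q$, so $\zeta-\sqrt{1-\bar q}\to0$ in $L^2$. By the triangle inequality,
$$(\bar s-\zeta)^2\le\big\langle(s_t-\sqrt{1-q})^2\big\rangle+b^2\operatorname{var}\psi(Z_t).$$
Since $\alpha E\operatorname{var}\psi(Z_t)\to\alpha r-\rho$, condition (2) gives
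$$\alpha\|\bar s-\sqrt{1-\bar q}\|_2^2\le\big(E\sqrt{1-m^2}\big)^2+b^2(1-\rho)+o(1).\tag{4}$$
On the spin side, $1-\bar m^2=\langle1-m_t^2\rangle+\operatorname{var}m_t$, and Jensen's inequality gives
$$\big(E\sqrt{1-\bar m^2}\big)^2\ge\big(E\sqrt{1-m^2}\big)^2+\big(E\sqrt{\operatorname{var}m_t}\big)^2.\tag{5}$$
By Cauchy–Schwarz and Gaussian integration by parts,
$$E\sqrt{\operatorname{var}m_t\,\operatorname{var}g_t}\ge E\big\langle m_t(g_t-\langle g_t\rangle)\big\rangle=b\,E\operatorname{var}g_t .$$
Therefore $E\sqrt{\operatorname{var}m_t}\ge b\sqrt{1-\rho}-o(1)$, and the claim follows from (4) and (5).

Output $m=\langle m^{[t]}\rangle$. The coordinates of $Am$ have limit $\bar\mu-b\psi(Z_T)/T$. Shrink $\bar s$ slightly towards $\sqrt{1-\bar q}$, truncate it and round it. This can be done by a step function that jumps only at non-atoms and takes each of its values with positive probability, in such a way that (2) becomes strict with a nonzero left side. Applying this function coordinatewise defines $s_k$.

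All these changes can be made small in $L^2$, while higher moments stay bounded uniformly in $T$. So they hardly affect $E\bar u$. Finally, $\bar u$ is a supremum over countably many standard laws. By dominated convergence a finite list suffices up to a small error, and we let $\nu_k$ be the best law on the list. ∎

## Conditioning on the iterates

As in the Morita argument of [7], we condition on these multiplications. Let $\Pi$ and $\Pi'$ project onto the spans of the vectors multiplied by $A$ and by $A^{\mathsf T}$. The conditional law of $A$ is that of
$$A_0+(I-\Pi')A'(I-\Pi).\tag{6}$$
Here $A_0=A-(I-\Pi')A(I-\Pi)$ is known and has bounded rank, $A_0m=\mu$, and $A'$ is an independent copy of $A$. We assume (i)–(iii) and $\|A_0\|\le C$. Constants may now depend on those of Proposition 2.

We build $A'$ from a thin matrix $G=\binom XY$, where $X$ is $N\times d$, $Y$ is $M\times d$, and $d=\lfloor\eta^2N\rfloor$. Choose first $L$ large and then $\eta$ small. Put
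$$W=\operatorname{diag}(w),\qquad\Gamma=\operatorname{diag}(\gamma),\qquad\theta=\|\gamma\|_N\Big/N^{-1}\sum_iw_i\le1.$$
With independent auxiliary standard Gaussian matrices $\Omega_t,\Omega_t',\Omega_t''$, $t\le L$, set
$$X_t=\frac X{\sqrt L}+\Omega_t-\frac1L\sum_r\Omega_r,\qquad Y_t=\frac Y{\sqrt L}+\Omega'_t-\frac1L\sum_r\Omega'_r,\qquad X_t'=\theta X_t+\sqrt{1-\theta^2}\,\Omega_t''.$$
Write $[B]=B(B^{\mathsf T}B)^{-1/2}$, and define inductively
$$\Phi_t=[(I-P_{t-1})WX_t],\quad\Psi_t=[(I-Q_{t-1})\Gamma Y_t],\quad P_t=\sum_{r\le t}\Phi_r\Phi_r^{\mathsf T},\quad Q_t=\sum_{r\le t}\Psi_r\Psi_r^{\mathsf T}.$$
With one more standard Gaussian matrix $J''$, let
$$\sqrt NA':=\sum_{t\le L}(I-Q_{t-1})Y_t\Phi_t^{\mathsf T}+\sum_{t<L}\Psi_tX_{t+1}'^{\mathsf T}(I-P_t)+(I-Q_{L-1})J''(I-P_L).\tag{7}$$
From now on $A$ denotes (6) with this $A'$.

**Lemma 3.** *(a) If $G$ is standard Gaussian, then so is $\sqrt NA'$.*

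*(b) If the rows of $G$ are independent, centered, isotropic and uniformly subgaussian, then on an event $\mathcal G$ of probability $1-O(e^{-d})$,*
$$\|A'\|\le C_L,\qquad\|A'WX-\operatorname{diag}(s)Y\|\le(CL^{-1/2}+C_L\eta)\sqrt N .$$

*(c) There is a matrix polynomial $\hat A$ in $G$ and the auxiliary matrices, of degree $(\log N)^{O(1)}$ and with coefficients at most $\exp((\log N)^{O(1)})$, such that $\|A-\hat A\|\le N^{-\omega(1)}$ on $\mathcal G$.*

*Proof.* (a) The objects $X_1,\ Y_1,\ (X_2,X_2'),\ Y_2,\dots,Y_L,\ J''$ are independent, and each matrix is standard Gaussian. Reveal them in this order. Each term of (7) is then a standard Gaussian on a subspace of matrices determined by the past. These subspaces are orthogonal and fill the whole space. Summing from the last term backwards proves (a).

(b) The rows of the matrices involved have the same covariances as in (a). By Bernstein's inequality and a net in $\mathbb R^d$, with the stated probability $X_t,X_t',Y_t,J''$ have norm at most $C\sqrt N$, and, up to $C_L\eta N$ in operator norm,
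$$X_r^{\mathsf T}W^2X_t\approx1_{r=t}N\|w\|_N^2I,\qquad X_r'^{\mathsf T}WX_t\approx1_{r=t}N\|\gamma\|_NI,$$
$$Y_r^{\mathsf T}\Gamma^2Y_t\approx1_{r=t}N\|\gamma\|_N^2I,\qquad Y_r^{\mathsf T}\Gamma Y_t\approx0\quad(r\ne t).$$
These bounds define $\mathcal G$. On $\mathcal G$, up to $C_L\eta$, we have $\Phi_t\approx WX_t/\|w\|$ and $\Psi_t\approx\Gamma Y_t/\|\gamma\|$. By (7),
$$\sqrt NA'\Phi_t=(I-Q_{t-1})Y_t+\sum_{r<t}\Psi_rX_{r+1}'^{\mathsf T}\Phi_t .$$
Hence, with $Y_0=0$,
$$A'WX_t=\|w\|_NY_t+\Gamma Y_{t-1}+O(C_L\eta\sqrt N).$$
The second term is an Onsager correction, with its time shift. Sum over $t$ and divide by $\sqrt L$. The main terms give $\operatorname{diag}(s)Y-L^{-1/2}\Gamma Y_L$.

(c) After normalization, all Gram matrices inside $[\cdot]$ are $I+O(C_L\eta)$ on $\mathcal G$. In these $2L$ places, replace $x^{-1/2}$ by its Taylor polynomial at $1$ of degree $\lceil\log^2N\rceil$. ∎

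## The tilted measure

We now plant a configuration drawn from the product measure with means $m_i$. Fix a small $\tau>0$, and let $\tilde m_i\in\tau\mathbb Z$ be nearest to $m_i/(1-\tau)$. Independently for each $i$, draw a spin $\tilde\sigma_i$ with mean $\tilde m_i$. With probability $1-\tau$ put $\sigma_i=\tilde\sigma_i$. Otherwise let $\sigma_i$ be a fresh spin with mean $(m_i-(1-\tau)\tilde m_i)/\tau\in[-\frac12,\frac12]$.

Let $\xi_i=(\tilde\sigma_i-\tilde m_i)/\sqrt{1-\tilde m_i^2}$ for $i\le N$, and draw $\xi_{N+k}\sim\nu_k$ independently. Put
$$y=(y',y'')=\sqrt{1-\tau}\,\xi+\sqrt\tau\,\omega\in\mathbb R^N\times\mathbb R^M,$$
with $\omega$ standard Gaussian. The $y_i$ have finitely many laws, all of the form in (H), and for $i\le N$
$$E\sigma_i=m_i,\qquad\operatorname{Var}(\sigma_i\mid y_i)\ge\tau/2,\qquad E(\sigma_i-m_i-w_iy_i)^2\le C\tau.\tag{8}$$
With $v$ uniform on $\{\pm d^{-1/2}\}^d$ and $G$ standard Gaussian, set
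$$G^*=yv^{\mathsf T}+G(I-vv^{\mathsf T}).$$
We write $\mathbb E^*$ for expectation when $A$ is built from $G^*$. Given $v$, Lemma 3(b) applies to $G^*$.

**Lemma 4.** *For $L$ large and then $\eta,\tau$ small, there is an event $\mathcal G^*\subset\mathcal G$ of probability $1-e^{-cN}$ such that, for large $N$,*
$$\mathbb E^*\Big[\Big|H(\sigma)-\sum_k\int u(\mu_k+s_k\xi)\,\nu_k(d\xi)\Big|;\ \mathcal G^*\Big]\le\varepsilon N.$$

*Proof.* Put $\hat\sigma=\sigma-m$, and divide the rows into classes $\mathcal R$ according to the value of $s_k$. Let $\mathcal G^*$ be the part of $\mathcal G$ on which $\|\hat\sigma-Wy'\|_N^2\le C\tau$ and $\|y''_{\mathcal R}\|^2\ge|\mathcal R|/2$ for all classes. Since $Xv=y'$ and $Yv=y''$, on $\mathcal G^*$
$$e:=A'\hat\sigma-\operatorname{diag}(s)y''\quad\text{satisfies}\quad\|e\|_N\le\varepsilon_1:=CL^{-1/2}+C_L(\eta+\sqrt\tau).$$

We need the same bound in $\ell^{2p}$. Condition on $(\sigma,y,v)$, and let $O$ be an orthogonal matrix that is block diagonal for the classes and fixes $y''$. Multiplying $Y$, the $\Omega_t'$ and $J''$ on the left by $O$ preserves their law and the event $\mathcal G^*$. As $O$ commutes with $\Gamma$, it sends $A'$ to $OA'$ and $e$ to $Oe$. Thus $e_{\mathcal R}=a\,y''_{\mathcal R}+e^\perp_{\mathcal R}$, where $|a|\le C\varepsilon_1$ and, given its length, $e^\perp_{\mathcal R}$ has a uniform direction orthogonal to $y''_{\mathcal R}$. Consequently
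$$\mathbb E^*\Big[\sum_ke_k^{2p};\mathcal G^*\Big]\le C\varepsilon_1^{2p}N.$$

By (6),
$$A\sigma=\mu+\operatorname{diag}(s)y''+e+\big(A_0\hat\sigma-\Pi'A'\hat\sigma-(I-\Pi')A'\Pi\hat\sigma\big).$$
On $\mathcal G^*$ the Euclidean norm of the bracket has bounded moments. Indeed, it is controlled by fixed projections of bounded rank, applied to $\hat\sigma$, $y''_{\mathcal R}$ and $e^\perp_{\mathcal R}$. The first two have independent centered subgaussian entries, and the third has a uniform direction. Hence
$$\mathbb E^*\Big[\sum_k(S_k-\mu_k-s_k\xi_{N+k})^{2p};\mathcal G^*\Big]\le C\varepsilon_1^{2p}N+O(1).$$
Hölder's inequality, (iii), and Chebyshev's inequality for the independent variables $u(\mu_k+s_k\xi_{N+k})$ finish the proof. ∎

## From the tilted measure to a pseudo-expectation

We use pseudo-calibration [3]. Regard $\beta\in\mathbb N_0^{(N+M)\times d}$ as a bipartite multigraph on the rows and columns of $G$, and let $\mathrm{He}_\beta$ be the corresponding product of Hermite polynomials. For a function $F$ of $\sigma$, put
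$$\Lambda_j[F]:=\sum_{|\beta|=j}\mathbb E^*\big[F\,\mathrm{He}_\beta(G^*)\big]\frac{\mathrm{He}_\beta(G)}{\beta!},\qquad\Lambda_{\le\ell}:=\sum_{j\le\ell}\Lambda_j .$$
By orthogonality, for every polynomial $P$ of degree at most $\ell$,
$$\mathbb E\big[\Lambda_{\le\ell}[F]\,P(G)\big]=\mathbb E^*\big[F\,P(G^*)\big].\tag{9}$$

**Proposition 5.** *Fix $D$, and let $\log^3N\le\ell\le(\log N)^{O(1)}$. With probability $1-e^{-N^c}$, we have $\Lambda_{\le\ell}[1]=1+o(1)$ and $|\Lambda_{\le\ell}[\sigma^I]|\le2$ for all monomials of degree at most $2D$. With probability $1-N^{-\omega(1)}$, we have $\Lambda_{\le\ell}[f^2]\ge0$ for all $f$ of degree at most $D$.*

In [10, 13], positivity is proved by a detailed expansion of the moment matrix. We deduce it instead from the positivity of $\mathbb E^*$, by testing against a power of the moment matrix. Matrix polynomials as test functions appear in [15]. Our test needs a basis in which the moment matrix has bounded norm.

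We use Gaussian hypercontractivity throughout: $\|P\|_k\le k^{j/2}\|P\|_2$ for $\deg P\le j$ and $k\ge2$.

*Proof.* **Step 1: size of the terms.** For $F=\prod_iF_i(\sigma_i)$, with $F_i=1$ for $i>N$, the generating function of the Hermite polynomials gives
$$\Lambda_j[F]=d^{-j/2}\sum_{|\beta|=j}\frac{\mathrm{He}_\beta(G)}{\beta!}\prod_{\text{rows }i}E\big[F_i\,\mathrm{He}_{\deg i}(y_i)\big]\prod_{\text{columns }a}1_{\deg a\text{ even}}.\tag{10}$$
Take $F=\sigma^I$. Since $Ey_i=0$ and $Ey_i^2=1$, a nonzero term uses at most $j/3$ rows outside $I$. It uses at most $j/2$ columns. Also $E|\mathrm{He}_k(y_i)|\le(Ck)^{k/2}$. Thus
$$\|\Lambda_j[\sigma^I]\|_2^2\le(Cj)^{Cj}N^{-j/6}.$$
Hypercontractivity with $k=N^{1/20}$ shows that, with probability $1-e^{-N^c}$,
$$|\Lambda_j[\sigma^I]|\le N^{-j/25}\qquad(j\le\ell,\ |I|\le2D).\tag{11}$$
This proves the first claim.

**Step 2: cumulants.** Consider the formal series $\mathcal Z(x)=\sum_j\lambda^j\Lambda_j[e^{x\cdot\sigma}]$, and write
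$$\partial_{i_1}\cdots\partial_{i_b}\log\mathcal Z(0)=\kappa(i_1,\dots,i_b)=\sum_j\lambda^j\kappa_j(i_1,\dots,i_b).$$
Fix $j$ and $b$, and split the indices into two *nonempty* groups, left and right. We claim that the resulting matrix $\kappa_j$ has norm at most $C$ with probability $1-e^{-N^c}$. It suffices to bound this norm in $L^k$ for $k=N^c$.

Give each edge its own formal variable in place of $\lambda$. If only the variables of two vertex-disjoint graphs are kept, (10) shows that $\mathcal Z$ factorizes. So only multigraphs that are connected and contain the *marked* vertices $i_1,\dots,i_b$ contribute to $\kappa_j$.

Expand the logarithm in powers of $\mathcal Z-1$ and sort the terms by shape. Then $\kappa_j$ is a bounded linear combination of boundedly many sums
$$\sum_{\text{labellings}}\ \prod_{\text{vertices }z}\omega_z\prod_{\text{edges }e}B_e,\qquad B_e(i,a)=d^{-\beta_e/2}p_e(G_{ia}).\tag{12}$$
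Each sum runs over the injective labellings of a connected graph, with the labels of the marked vertices prescribed. The weight $\omega_z$ is a bounded function of the label of $z$. The polynomial $p_e$ is a product of Hermite polynomials of total degree $\beta_e\ge1$. In no factor $\mathcal Z-1$ can an unmarked vertex have degree one. Therefore:

(P) *The edge at an unmarked leaf has $\beta_e\ge2$. If $\beta_e=2$, then $p_e=\mathrm{He}_2$.*

As in [1], colour every label by an independent uniform vertex of the graph. Up to a constant factor, (12) is the average over colourings of the sum in which each vertex takes a label of its own colour. We may therefore fix a colouring and include it in the weights, which makes injectivity automatic.

The norms $\|B_e\|$ are bounded in $L^k$. For $\beta_e=1$ this is the usual bound on $\|G\|$. For $\beta_e\ge2$, the squared Frobenius norm has mean $O(1)$ and variance $O(N^{-2})$, and hypercontractivity applies.

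Suppose that a bridge cuts off a part without marked vertices. Summing over this part produces a new weight $\omega$ at the other end of the bridge, which we call the root. Let $j'$ be the total multiplicity of the part together with the bridge. Then $\mathbb E\omega^2$ is $d^{-j'}$ times a sum over pairs of labellings that agree at the root.

In a nonzero term, every edge of the union of the two labelled graphs has even total multiplicity. So there are at most $j'$ free labels. Equality forces the union to be a tree with all multiplicities equal to two. By (P), it then has an unshared edge carrying $\mathrm{He}_2$, and the expectation vanishes. Hence $\mathbb E\omega^2=O(1/N)$. By hypercontractivity, the maximum of $|\omega|$ over the labels of the root is bounded in $L^k$. We absorb all maximal parts of this kind into the weights.

Every remaining bridge has marked vertices on both sides, and we argue as Mingo and Speicher [19] do. Join a source to the left marks and a sink to the right marks, and join source and sink. The graph now has no bridge. Replace every other vertex of degree above three by a cycle of vertices of degree three, with identity matrices on the new edges. The value is unchanged, and there is no cut vertex.

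By the $st$-numbering theorem [17], the vertices can then be ordered from source to sink so that every other vertex has an earlier and a later neighbour. Read in this order, (12) is a composition of the matrices $B_e$ or their transposes, and of maps $\mathbf e_i^{\otimes a}\mapsto\omega_z(i)\,\mathbf e_i^{\otimes a'}$ with $a,a'\ge1$, all tensored with identities. Its norm is at most $\prod\|B_e\|\prod\max|\omega_z|$. Hölder's inequality proves the claim.

**Step 3: a basis with bounded moment matrix.** For $I\subset\{1,\dots,N\}$ with $|I|\le D$, define the Wick polynomial
$$F_I=\partial^I\big[e^{x\cdot\sigma}\mathcal Z(0)/\mathcal Z(x)\big]_{x=0}.$$
Differentiating $\mathcal Z(x+x')\mathcal Z(0)^2/(\mathcal Z(x)\mathcal Z(x'))$ gives the formal identity
$$\sum_j\lambda^j\Lambda_j[F_IF_{I'}]=\mathcal Z(0)\sum_\pi\prod_{\mathcal B\in\pi}\kappa(\mathcal B).\tag{13}$$
Here $\Lambda_j$ acts only on $\sigma$, and $\pi$ runs over the partitions of the disjoint union of $I$ and $I'$ in which *every block meets both sets*.

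Let $\ell_0=25(D+1)$. Let $f_I$ be $F_I$ truncated at order $\ell_0$ and evaluated at $\lambda=1$. It equals $\sigma^I$ plus terms of lower degree, whose coefficients are polynomials of bounded degree in $G$. So the $f_I$ form a basis of the polynomials of degree at most $D$ on the cube. Put
$$\mathcal M=\big(\Lambda_{\le\ell_0}[f_If_{I'}]\big),\qquad\mathcal M^\sharp=\big(\Lambda_{\le\ell}[f_If_{I'}]\big).$$
By (11), the coefficient of $\lambda^j$ in each of our series is $O(N^{-j/25})$. Truncation therefore changes each entry by $O(N^{-D-1})$, while the dimension is $O(N^D)$. Each term on the truncated right side of (13) is a submatrix of a tensor product of matrices from Step 2. So there are a constant $B\ge1$ and an event $\mathcal E$ of probability $1-e^{-N^c}$ on which (11) holds and
$$\|\mathcal M\|+2\le B,\qquad\|\mathcal M^\sharp-\mathcal M\|=o(1).$$

**Step 4: positivity.** For $a\le D$, let $\mathcal M_a$ be the restriction of $\mathcal M$ to $|I|\le a$, and let $\mathsf P_a$ project onto the coordinates with $|I|=a$. Put
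$$R=\mathcal M_a-(\tau/2)^a\Lambda_{\le\ell_0}[1]\,\mathsf P_a,\qquad U=(I-R/B)^{2k},\qquad k=\lceil\log^2N\rceil,$$
and define $R^\sharp$ like $R$, with $\Lambda_{\le\ell}$ in place of $\Lambda_{\le\ell_0}$. The matrix $U$ is a polynomial of degree $O(\log^2N)$ in $G$, and it is positive semidefinite for every $G$. Writing $f=(f_I)_{|I|\le a}$, we get from (9)
$$\mathbb E\operatorname{tr}(R^\sharp U)=\mathbb E^*\big[f^{\mathsf T}Uf-(\tau/2)^a\operatorname{tr}(\mathsf P_aU)\big]\ge0.\tag{14}$$
To see the inequality, condition on $(G^*,v)$. By (8), the spins are then independent with variances at least $\tau/2$. The second moment of a polynomial of degree at most $a$ is therefore at least $(\tau/2)^a$ times the sum of the squares of its coefficients of degree $a$.

The $L^2$ norm of $\operatorname{tr}(R^\sharp U)$ is at most $\exp((\log N)^{O(1)})$, so $\mathcal E^c$ contributes $o(1)$ to (14). Fix $\epsilon\in(0,1)$. On $\mathcal E$, for large $N$,
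$$\operatorname{tr}(R^\sharp U)\le\sum_{\text{eigenvalues }x\text{ of }R}(x+\epsilon)(1-x/B)^{2k}.$$
Every term is at most $2B(1+\epsilon/B)^{2k}$. A term with $x\le-2\epsilon$ is at most $-\epsilon(1+2\epsilon/B)^{2k}$. So (14) implies
$$\mathbb P\big(\mathcal E,\ \lambda_{\min}(R)\le-2\epsilon\big)\le C_\epsilon N^D\Big(\frac{B+\epsilon}{B+2\epsilon}\Big)^{2k}=N^{-\omega(1)}.$$
With the required probability, we thus have $\mathcal M_a\succeq\frac12(\tau/2)^a\mathsf P_a-2\epsilon I$ for all $a\le D$.

Now use induction on $a$, starting from $\mathcal M_0\ge1/2$. Suppose $\mathcal M_{a-1}\succeq cI$ with $c\le1$, and let $x$ be a unit vector. If $\|\mathsf P_ax\|\le c/8B$, then $x^{\mathsf T}\mathcal M_ax\ge c/2$. Otherwise
$$x^{\mathsf T}\mathcal M_ax\ge\tfrac12(\tau/2)^a(c/8B)^2-2\epsilon.$$
For small enough $\epsilon$ we obtain $\mathcal M\succeq c'I$ with a constant $c'>0$, and hence $\mathcal M^\sharp\succ0$. ∎

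## The lower bounds

*Proof of Theorem 1.* Fix $D\ge p$. Let $\hat H$ be the Hamiltonian with the matrix $\hat A$ of Lemma 3(c). Let $\Lambda=\Lambda_{\le\ell}$, with $\ell$ as in Proposition 5 and at least the degree of $\hat H$ in $G$. Apply (9) given the auxiliary matrices, and then Lemma 4 and (iii):
$$\mathbb E\,\Lambda[\hat H]=\mathbb E^*\hat H(\sigma)\ge N(V-2\varepsilon)-o(1).\tag{15}$$
Both variables have $L^2$ norm at most $\exp((\log N)^{O(1)})$, so events of probability $e^{-N^c}$ are negligible on either side.

On $\mathcal G$ and (11) we have $|\Lambda[\hat H]|\le N^{O(1)}$. The event where positivity fails is therefore negligible too. On the remaining event $\mathcal F$, the functional $\Lambda/\Lambda[1]$ is a pseudo-expectation, and
$$\Lambda[\hat H]\le\Lambda[1]\,\mathrm{SOS}_D+o(1).$$
Include in $\mathcal F$ the conditions assumed after (6), and remove the conditioning. By Lemma 3(a), $A$ has its original law. Since $\mathrm{SOS}_D\le0$, (15) gives
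$$\mathbb P(\mathcal F)\to1,\qquad\liminf_N\mathbb E[\mathrm{SOS}_D/N;\mathcal F]\ge V-2\varepsilon.$$

Apply this at a degree $D'\ge D$ for which $\mathrm{SOS}_{D'}\le N(V+\varepsilon)$ w.h.p. For any $\varepsilon'>0$, Markov's inequality and $\mathrm{SOS}_D\ge\mathrm{SOS}_{D'}$ give
$$\limsup_N\mathbb P\big(\mathrm{SOS}_D\le N(V-\varepsilon')\big)\le3\varepsilon/\varepsilon'.$$
Let $\varepsilon\to0$. Degrees below $p$ follow by monotonicity. ∎

*Proof of Theorem 2(b).* Suppose a certifier achieves $N(V-\varepsilon')$ with probability at least $3/4$, and take $\varepsilon\ll\varepsilon'$. Given $d$, choose $N$ with $\lfloor\eta^2N\rfloor=d$, and simulate Proposition 2 on a fresh Gaussian matrix. Fill each row $i$ of $G$ with a new sample from (H), labelled by the law of $y_i$. Form $A$ by (6) and (7), and run the certifier.

If the samples are Gaussian, $A$ has the original law, so the output is at most $N(V-\varepsilon')$ with probability at least $3/4-o(1)$. If they are planted, Lemma 4 gives $\max H>N(V-\varepsilon')$ with probability at least $3/4$. This test contradicts (H). ∎

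*Proof of Theorem 3(b).* We must turn an approximate planted solution into an exact one. As in [11], we reserve some columns for this purpose. Let $\delta$ be so small that $\alpha/(1-\delta)<\alpha(K)$ and $\sqrt{1-\delta}\,K\subset K^{\varepsilon/3}$.

Let the last $N'=\lfloor\delta N\rfloor$ columns form an independent matrix $B$ with $N(0,1/N)$ entries. Build the other columns as in the previous proof, with $u=u_K$, and multiply them by $\sqrt{1-N'/N}$. In the planted case, with probability at least $3/4$, the fields from these columns are $x-e$, where $x\in(K^{\varepsilon/2})^M$ and $\|e\|_N\le\delta/2$. It suffices to find $\sigma'\in\{\pm1\}^{N'}$ with $\|B\sigma'-e\|_\infty\le\varepsilon/2$.

By Gordon's min-max inequality [14], w.h.p.
$$\min_{\|z\|=1}\Big(\|B^{\mathsf T}z\|_1+\frac\varepsilon4\|z\|_1\Big)\ge\sqrt N\Big(\delta\sqrt{2/\pi}-\sqrt\alpha\,\big\|(\sqrt\delta|Z|-\varepsilon/4)_+\big\|_2-o(1)\Big).$$
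For small $\delta$ this exceeds $\delta\sqrt N/2$. The function being minimized is the support function of $B[-1,1]^{N'}+[-\varepsilon/4,\varepsilon/4]^M$. So some $x_0\in[-1,1]^{N'}$ has $\|Bx_0-e\|_\infty\le\varepsilon/4$.

We round $x_0$ by the partial colouring theorem [18]. Given $M\ge n$ vectors $b_k\in\mathbb R^n$, any point of $[-1,1]^n$ can be moved within the cube so that at least half its coordinates become $\pm1$, while its scalar product with each $b_k$ changes by at most $4\sqrt{\log(16M/n)}\,\|b_k\|$.

By a union bound, w.h.p. every row of $B$, restricted to any $n$ columns, has squared norm at most $C(n/N)\log(eN/n)$. Apply the theorem repeatedly to the coordinates that are not yet $\pm1$. The total change in any row is $O(\sqrt\delta\log(1/\delta))$, which is below $\varepsilon/4$ for small $\delta$. An algorithm refuting $K^\varepsilon$ would therefore contradict (H). ∎

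## Remarks:

**a)** Nothing is perturbative in $\alpha$, and no uniqueness of a fixed point is needed. In [7], the AT condition makes the fresh Gaussian parts of the iteration disappear. Here they may persist, because they add the same amount $b^2(1-\rho)$ to (4) and to (5).

**b)** Theorem 1 and the parts (a) of Theorems 2 and 3 are unconditional. The parts (b) depend on (H). Estimate (11), with $I=\emptyset$, supports (H) at the level of polynomials of polylogarithmic degree.

**c)** The degree $D$ is fixed as $N\to\infty$. For the Sherrington–Kirkpatrick model, [13] reaches a small power of $N$. We expect the same here, but have not proved it.

**d)** The results concern $\max H$ and the existence of solutions. The best certifiable bound on $\log\sum_\sigma e^{H(\sigma)}$ at positive temperature remains open.
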